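# When Do Non-Uniform Random Variates Inherit Equidistribution? A Worst-Case Classification

Claude

*Autonomous unpublished manuscript*

A stream of pseudo-random numbers is $k$-distributed if all $k$-tuples of successive numbers are equally frequent. Inversion passes this property on to the generated variates. We determine how much of it survives, in the worst case over all $k$-distributed streams, for every algorithm that reads numbers of fixed finite resolution, halts almost surely, keeps no memory between calls and has non-constant output. Exactly three cases occur. The error in the limiting frequencies of output $s$-tuples is at least $1/2$ for all $k$; or it has exact order $\sqrt{s/k}$ for $2\le s\le k$; or it is exponentially small in $k$ for $s\le(1-\varepsilon)k/\mu$, where $\mu$ is the expected number of uniform numbers per variate. Two combinatorial properties of the algorithm decide the case. The automatic ratio-of-uniforms method with fixed polygons belongs to the third case. The classical method belongs to the second, although maximal-period linear recurrences protect it.

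Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: non-uniform, rejection method, ratio of uniforms, $k$-distribution, synchronization, de Bruijn sequence

## 1. INTRODUCTION

Generators for non-uniform distributions are proved correct for independent uniform input. This holds for the classical methods in Devroye [1986] and for recent ones (e.g. Devroye [2026], Rincón and Delgadillo [2026]). In practice they are driven by a deterministic stream, for which much less is known. A standard certificate is *$k$-distribution* [Knuth 1998, §3.5]. The Mersenne twister, for example, is 623-distributed to 32 bits, apart from its missing zero state [Matsumoto and Nishimura 1998].

Under inversion this certificate carries over to the variates. For other methods the stream itself decides where one variate ends and the next begins, and the effect is hard to foresee. Hörmann [1994] found defects when the ratio-of-uniforms method of Kinderman and Monahan [1977] is combined with linear congruential generators. Leydold, Leeb, and Hörmann [2000] studied higher dimensions empirically. Leydold [2000, §7] argued that his polygonal algorithm `arou` inherits the quality of its input because it is close to inversion, and warned that for other methods the quality may be impossible to predict.

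In this paper we solve the inheritance problem for $k$-distribution. Let $\Delta(k,s)$ be the largest error in the limiting frequency of a set of output $s$-tuples, over all $k$-distributed streams. A generator *has traps* if a single call can be kept running by arbitrarily long, nearly equidistributed inputs. Its *degree* $D$ is the largest number of copies of it that can read the same input and never fall into step, whatever that input is. Section 2 gives precise definitions.

THEOREM 1. *Consider a generator that reads letters from a finite alphabet, halts almost surely on independent uniform input, keeps no memory between calls and has non-constant output. Let $\tau$ be the number of letters read in one call and $\mu=\mathrm E\,\tau$.*

(a) *If it has traps, then $\Delta(k,s)\ge1/2$ for all $k$ and $s$.*

(b) *If it is trap-free and $D\ge2$, then*
$$c\sqrt{s/k}\;\le\;\Delta(k,s)\;\le\;C\sqrt{s/k}\qquad\text{for }2\le s\le k .$$

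(c) *If it is trap-free and $D=1$, then for each $\varepsilon>0$*
$$\Delta(k,s)\le Ce^{-ck}\qquad\text{for }s\le(1-\varepsilon)k/\mu .$$
*If moreover $\sigma_\tau^2=\operatorname{Var}\tau>0$, then for each real $x$*
$$\Delta\big(k,\lfloor k/\mu+x\sqrt k\rfloor\big)\to\Phi(x\mu^{3/2}/\sigma_\tau)\qquad(k\to\infty).$$

*Here $\Phi$ is the standard normal distribution function. The positive constants depend only on the generator and, in* (c)*, on $\varepsilon$.*

We also obtain the following results.

—For a trap-free generator and a fixed bounded test function, $\sqrt k$ times the worst-case bias converges. The limit is $\mu$ times the expected maximum of $D$ Gaussian variables.

—Algorithm `arou` with fixed polygons has degree 1. If 1% of its trials miss the squeeze, every 623-distributed stream gives an error below $10^{-37}$ in dimension 500. Thus closeness to inversion is not what decides inheritance: most of these 500-tuples contain a trial outside the squeeze.

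—The classical ratio-of-uniforms method has degree 2. For alphabets of even size and $k\equiv2\pmod4$, the leading term of its one-dimensional worst-case bias is attained by a full-period nonlinear shift register.

—For maximal-period linear recurrences, the exponential bound extends to all trap-free generators whose degree equals the greatest common divisor of the values of $\tau$. This includes the classical method.

The closest earlier results known to us are qualitative and concern $k=\infty$, that is, normal sequences. Niven and Zuckerman [1951] cover calls of constant length. Agafonov [1968], Kamae and Weiss [1975] and Carton and Orduna [2022] treat selection rules and finite transducers. Our upper bound in (b) extends the variance argument of Cassels [1952]. Degree and synchronization are classical notions for prefix codes, going back to Schützenberger; see Berstel, Perrin, and Reutenauer [2010].

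Section 2 sets up the model and proves (a). Sections 3 and 4 prove (c) and (b). Section 5 treats the two ratio-of-uniforms methods and section 6 linear recurrences. Section 7 states the limits of the results.

## 2. THE MODEL

### Generators and streams

Uniform numbers are letters of an alphabet $B$ of size $b\ge2$, e.g. $b=2^{32}$. Throughout, $U=(U_1,U_2,\dots)$ is a sequence of independent uniform letters, and $\mathrm P$ and $\mathrm E$ refer to it.

A *generator* is a set of non-empty words, called *blocks*, with an output attached to each. No block is a prefix of another, and almost surely $U$ begins with a block. This block has length $\tau$ and output $X$. We write $\nu$ for the law of $X$ and assume that it is not a point mass. The total length of the first $s$ blocks of $U$ is $T_s$.

A word is *open* if it does not begin with a block. The open words are the *states* of the generator. On reading a letter the generator appends it to its state. If this completes a block, it returns the output and passes to the empty state $\emptyset$. We call the resulting sequence of states a *run*. Position $n$ is a *boundary* of the run if the state after letter $n$ is $\emptyset$.

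The *window* of a stream $u$ at position $n$ is $w_n=u_{n+1}\cdots u_{n+k}$. The stream is *$(k,\delta)$-distributed* if the empirical law of its windows converges to a law within total variation distance $\delta$ of the uniform law. It is *$k$-distributed* if $\delta=0$, and *$\infty$-distributed* if this holds for all $k$.

Let $x_1,x_2,\dots$ be the outputs of the run on $u$ that starts in $\emptyset$. The *error in dimension $s$* is
$$e_s(u)=\sup_E\ \limsup_{m\to\infty}\Big|\frac1m\sum_{i\le m}1_E(x_i,\dots,x_{i+s-1})-\nu^s(E)\Big| ,$$
with $e_s(u)=1$ if there are only finitely many outputs. Then $\Delta(k,s)$ is the supremum of $e_s(u)$ over all $k$-distributed $u$. It is non-decreasing in $s$ and non-increasing in $k$.

The letters $c$ and $C$ denote positive constants that depend on the generator and may change from line to line.

### Traps

For a word $v$, let $d_\ell(v)$ be the total variation distance between the empirical law of its factors (contiguous subwords) of length $\ell$ and the uniform law. The generator *has traps* if for all $\ell$ and $\eta>0$ there are arbitrarily long open words $v$ with $d_\ell(v)<\eta$. Otherwise it is *trap-free*.

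A generator is trap-free if some word is a factor of no open word. This covers every rejection algorithm that repeats one kind of trial using at most $\ell$ letters. Indeed, take a word on which each of the runs started at positions $0,\dots,\ell-1$ returns an output. Wherever this word occurs, a trial starts at one of these positions.

PROOF OF THEOREM 1(a). By a diagonal choice there are open words $v_j$ with $|v_j|\to\infty$ and $d_\ell(v_j)\to0$ for every $\ell$. Continue each $v_j$ by one fixed $\infty$-distributed stream. If for some $j$ the generator never halts, we have an $\infty$-distributed stream without output. Otherwise we obtain blocks $y_j$ with $|y_j|\to\infty$ and $d_\ell(y_j)\to0$ for every $\ell$.

Let $y$ be a block whose output has probability at most $1/2$. Let $y_j'$ be $y_j$ followed by $\lfloor|y_j|^{1/2}\rfloor$ copies of $y$. Concatenate $r_1$ copies of $y_1'$, then $r_2$ copies of $y_2'$, and so on, where $r_j\ge j|y'_{j+1}|$. This stream is $\infty$-distributed, and the output of $y$ has limiting frequency 1. □

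Without traps, long calls are rare on every well distributed stream. Let $j(n)\ge0$ be the distance from position $n$ to the first boundary at or after $n$.

LEMMA 1. *Let the generator be trap-free. Then $\mathrm P(\tau>r)\le Ce^{-cr}$. On every $(k,\delta)$-distributed stream and for $r\le k$, the set $\{n: j(n)\ge r\}$ has upper density at most $C(e^{-cr}+\delta)$. In particular, if $k$ is large and $\delta$ is small, the boundaries have lower density at least $c$.*

PROOF. There are $\ell$ and $\eta\in(0,1)$ such that $d_\ell(v)\ge\eta$ for all long open words $v$. Call a word *atypical* if $d_\ell\ge\eta/2$. Hoeffding's inequality, applied to each residue class of positions modulo $\ell$, shows that $U_1\cdots U_R$ is atypical with probability at most $Ce^{-cR}$. This gives the first claim.

For the second we may assume that $r$ is large. Put $R=\lfloor\eta(r-1)/8\rfloor$, and let $v$ be open of length $p\ge r-1$. The law of the $\ell$-factors of $v$ differs by at most $R/(p-R)\le\eta/4$ from the average of the corresponding laws of its $R$-factors. By convexity the average of $d_\ell$ over these $R$-factors is at least $3\eta/4$. Hence a proportion of at least $\eta/4$ of them is atypical, and their number is at least $\eta p/8$.

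Cut $u_1\cdots u_N$ at the boundaries. Each piece is open after deleting its last letter. Every $n\le N-r$ with $j(n)\ge r$ lies in a piece of length at least $r$. So the number of such $n$ is at most $C$ times the number of atypical $R$-factors of $u_1\cdots u_N$. These have density at most $Ce^{-cR}+\delta$.

Finally, fix $r$ so that the bound is at most $1/2$ for small $\delta$. The boundaries then have lower density at least $1/(2r)$. □

### The degree

Two states *merge* if some word takes both to the same state. The *degree* $D$ is the largest number of states of which no two merge. The runs from $D$ such states on a common input are called *tracks*. At every time their states are again pairwise non-merging, so two tracks never share a boundary. A generator with $D=1$ is *synchronizing*.

LEMMA 2. *Let the generator be trap-free and the input be $U$.*

(i) *$D\le\mu$.*

(ii) *Given $D$ tracks, the run from any state almost surely coincides with one of them from some time on.*

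(iii) *If $D=1$, the runs started in $\emptyset$ at positions 0 and 1 differ at time $n$ with probability at most $Ce^{-cn}$.*

PROOF. After its first boundary every run reads independent blocks. So its boundaries have density $1/\mu$, which gives (i).

The proportion of time that a run spends in states longer than $R$ is at most $\mathrm E[\tau;\tau>R]$. For large $R$, therefore, the $D+1$ runs in (ii) are infinitely often all in states of length at most $R$. At each such time the extra state merges with the state of some track, since $D$ is maximal. Only finitely many configurations are involved, so a merging word of bounded length $\ell_0$ exists. It is read next with probability at least $b^{-\ell_0}$. This proves (ii).

For (iii) choose $R$ with $\mathrm E[\tau;\tau>R]<1/8$. By Cramér's bound, except with probability $Ce^{-cn}$, each run spends at most $n/4$ of the first $n$ steps in states longer than $R$. There are then at least $n/(2\ell_0)-1$ successive disjoint opportunities to read a merging word. Each succeeds with conditional probability at least $b^{-\ell_0}$. □

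Table 1 gives examples. In its third row, two states merge exactly when their lengths agree modulo $m_0$: finish the current trial and append an accepted one.

| Generator | Traps | Degree |
|---|---|---|
| Inversion, one letter per variate | no | 1 |
| `arou` with fixed polygons (section 5) | no | 1 |
| Rejection with exactly $m_0$ letters per trial | no | $m_0$ |
| Binary blocks $0$ and $10^j1$, $j\ge0$ | no | 2 |
| Bitwise comparison with a normal number | yes | |

Table 1. Some generators and their invariants.

## 3. SYNCHRONIZING GENERATORS

If $D=1$, a boundary can almost always be recognized from the letters just before it. The rest of the window is then still equidistributed.

THEOREM 2. *Let the generator be trap-free and synchronizing. For every $(k,\delta)$-distributed stream $u$ and $0\le R\le k$,*
$$e_s(u)\le \mathrm P(T_s>k-R)+C(e^{-cR}+\delta).\tag{1}$$
*If $p<1$ is the largest atom of $\nu$ and $s>2R$, then*
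$$\Delta(k,s)\ge \mathrm P(T_{s-2R}>k-R)-sp^R-Ce^{-cR}.\tag{2}$$

PROOF. Call $n$ *marked* if the run started in $\emptyset$ at position $n-R$ has a boundary at $n$. Suppose that $j(n-R)\le R/2$ and that the runs started at the positions in $[n-R,n-R/2]$ all agree at $n$. Then $n$ is marked if and only if it is a boundary of the actual run. By lemmas 1 and 2(iii), the marked positions and the boundaries therefore differ on a set of upper density at most $\epsilon=C(e^{-cR}+\delta)$. We may assume that $\epsilon$ is small, so that the boundaries have lower density at least $c$.

Let $F$ be a set of words of length $k-R$, and let $p_R$ be the probability of being marked on input $U$. The positions that are marked and followed by a word of $F$ are described by a single window. Their density is thus within $\delta$ of $p_R\mathrm P(F)$. Comparing with the case $F=B^{k-R}$ gives:

(∗) Every limit point of the proportion of boundaries that are followed by a word of $F$ is within $C\epsilon$ of $\mathrm P(F)$.

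Let $F$ consist of the words that begin with $s$ complete blocks whose outputs form a tuple in $E$. Then $\mathrm P(F)\ge\nu^s(E)-\mathrm P(T_s>k-R)$. Applying (∗) for $E$ and for its complement yields (1).

For (2), build a stream in rounds $i=1,2,\dots$. Round $i$ goes through all words of $B^k$ and writes each one $i$ times in succession. This stream is $k$-distributed, because rotation permutes $B^k$. Apart from a set of density zero, every position $n$ lies in a $k$-periodic stretch, at distance more than $sk$ from its ends. There $n$ is marked if and only if $n+k$ is marked.

Hence for all but a proportion $C\epsilon$ of the boundaries $n$, position $n+k$ is a boundary too. The next $s$ outputs then have period $m$, the number of blocks between $n$ and $n+k$. If the $k-R$ letters after $n$ contain fewer than $s-2R$ complete blocks, then $m\le s-R$. In that case the output tuple lies in
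$$E=\{x:\ \text{for some }1\le m\le s-R,\ \ x_{m+i}=x_i\text{ for }i=1,\dots,R\}.$$
Successive conditioning gives $\nu^s(E)\le sp^R$. Now (∗) yields (2). □

PROOF OF THEOREM 1(c). For the first claim use (1) with $R=\lfloor\varepsilon k/2\rfloor$ and Cramér's bound for $T_s$. For the second use (1) and (2) with $R=\lfloor k^{1/4}\rfloor$ and the central limit theorem. □

## 4. GENERATORS WITH SEVERAL TRACKS

In this section the generator is trap-free and $k$ is large. For a bounded function $h$ of $s$ outputs with mean zero under $\nu^s$, the *worst-case bias* is
$$\beta_k(h)=\sup_u\ \limsup_{m\to\infty}\frac1m\sum_{i\le m}h(x_i,\dots,x_{i+s-1}),$$
where $u$ ranges over all $k$-distributed streams. We write $\|h\|_2$ for the norm in $L^2(\nu^s)$.

### An upper bound

LEMMA 3. *For $s\le k/(4\mu)$ we have $\beta_k(h)\le C\sqrt{s/k}\,\|h\|_2+Ce^{-ck}\|h\|_\infty$.*

PROOF. For $s$ consecutive blocks of total length $L$, put $\tilde h=hk/(k-L+1)$ if $L\le k/2$, and $\tilde h=0$ otherwise. Then
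$$|\tilde h|\le2|h|,\qquad|\tilde h-h|\le2|h|L/k.\tag{3}$$
For $w\in B^k$, let $S_j(w)$ be the sum of $\tilde h$ over the tuples of $s$ consecutive blocks that the run started at position $j$ completes within $w$. For $j\ge k$ this is zero.

A tuple of length $L\le k$ lies in $k-L+1$ windows. Let $h_i$ and $L_i$ belong to the $i$-th tuple of the stream, and let $N$ be the end of the $m$-th block. Then
$$\sum_{n<N}S_{j(n)}(w_n)=k\sum_{i\le m}h_i\,1\{L_i\le k/2\}+O(1)\qquad(m\to\infty).\tag{4}$$
The starting positions of the omitted tuples have upper density at most $\mathrm P(T_s>k/2)\le Ce^{-ck}$.

Now let $w$ be uniform. Then $|S_j|\le\max_{r\le k}|\tilde h_1+\dots+\tilde h_r|$, where the $\tilde h_i$ are formed from independent blocks. By (3) and the Cauchy–Schwarz inequality, $|\mathrm E\tilde h_i|\le Cs\|h\|_2/k$. Split the indices into their $s$ residue classes modulo $s$. Each class gives a sum of at most $2k/s$ independent terms, so Doob's inequality yields
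$$(\mathrm E S_j^2)^{1/2}\le C\sqrt{sk}\,\|h\|_2 .\tag{5}$$
The windows of the stream are equidistributed. Thus lemma 1, (5) and the Cauchy–Schwarz inequality give
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}1\{j(n)=j\}\,|S_j(w_n)|\le Ce^{-cj}\sqrt{sk}\,\|h\|_2.\tag{6}$$
Sum over $j<k$, insert the result in (4), and use $\limsup N/m\le C$. □

### The exact constant

Fix $s$ and $h$, and let $D$ tracks read $U$. For each track record its state and its last $s-1$ blocks, the latter chosen arbitrarily at the start. These records form a Markov chain $\zeta_n=(\zeta_n^1,\dots,\zeta_n^D)$ on a countable set. As in lemma 2, the chain spends a positive proportion of time in some finite set. So it has a positive recurrent state $z$, and from now on we start it at $z$.

Let $H_n^a$ be the sum of $h$ over the tuples that track $a$ completes up to time $n$. For a record $y$, let $\varphi(y)$ be the expected sum of $h$ over the next $s$ tuples. All later tuples consist of fresh blocks and have mean zero. Hence
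$$M_n^a=H_n^a+\varphi(\zeta_n^a)-\varphi(z^a),\qquad a=1,\dots,D,$$
are martingales. Their increments are bounded functions of $(\zeta_{n-1},U_n)$.

By the ergodic theorem and the martingale central limit theorem, $M_k/\sqrt k$ converges in law to a centered Gaussian vector $(G_1,\dots,G_D)$. Its covariance is that of one increment under the stationary law. Second moments are bounded, so
$$\mathrm E\max_aM_k^a=\sqrt k\,\big(\mathrm E\max_aG_a+o(1)\big).\tag{7}$$

THEOREM 3. *For a trap-free generator, fixed $s$, and bounded $h$ with mean zero,*
$$\lim_{k\to\infty}\sqrt k\,\beta_k(h)=\kappa(h):=\mu\,\mathrm E\max_{1\le a\le D}G_a .$$

PROOF. *Upper bound.* Fix $J$. By (3), $S_j$ differs by at most $2s\|h\|_\infty$ from the corresponding sum of $h$. By lemma 2(ii), each of the runs on $U$ started at $0,\dots,J$ joins a track after a finite time. Hence $\max_{j\le J}S_j-\max_aM_k^a$ is bounded above by a finite random variable that does not depend on $k$. After division by $\sqrt k$ this difference is bounded in $L^2$, by (5). Therefore
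$$\mathrm E\max_{j\le J}S_j\le\sqrt k\,\big(\mathrm E\max_aG_a+o(1)\big).$$
In every window of the stream we have
$$S_{j(n)}\le\max_{j\le J}S_j+1\{j(n)>J\}\,\big(|S_{j(n)}|+|S_0|\big).$$
The last term is estimated as in (6). So the left side of (4), divided by $N$, has upper limit at most $\sqrt k\,(\mathrm E\max_aG_a+o(1)+Ce^{-cJ})$.

We also need the density of the boundaries. Let $N_j(w)$ be the number of blocks completed in $w$ by the run started at $j$. By the law of large numbers, $\mathrm E\min_{j\le J}N_j/k\to1/\mu$. Each boundary is counted in at most $k$ windows, so lemma 1 gives
$$\liminf m/N\ge1/\mu-o(1)-Ce^{-cJ}.$$
All estimates are uniform in the stream. Let $k\to\infty$ and then $J\to\infty$.

*Lower bound.* We repeat random words many times and put the generator on the track that is best for each word. Let $L=\lceil\sqrt k\rceil$ and $r=L+1$. Cut $U$ into independent, identically distributed words $W_1,W_2,\dots$, each ending at the first visit to $z$ after at least $L$ of its letters. Wald's identity and the elementary renewal theorem give $\mathrm E|W_1|=L+o(L)$. Thus $W=W_1\cdots W_r$ satisfies $|W|\ge k$ and $\mathrm E|W|=k+o(k)$.

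**Algorithm** `worst_stream`

1: **for** $i=1,2,\dots$ **do**
2: &emsp;Draw an independent copy of $W$ and choose $a$ to maximize $H^a_{|W|}$.
3: &emsp;Write the open word $v_a$ that is the state of track $a$ in $z$.
4: &emsp;Write $W$ exactly $i$ times.
5: &emsp;Write a fixed word that completes $v_a$ to a block.

The generator begins each round in $\emptyset$ and follows track $a$ during step 4. Steps 3 and 5 affect a bounded number of windows and output tuples per round. Almost surely round $i$ has length $o(i^2)$. For independent copies $Y_i$ of an integrable variable, $\sum_{i\le n}iY_i/\sum_{i\le n}i\to\mathrm EY_1$ almost surely. Hence the limiting frequencies in this stream are ratios of expected counts in one period of $WWW\cdots$.

Since $(r-1)L\ge k$, a window of $WWW\cdots$ that starts in $W_i$ is contained in $W_iW_{i+1}\cdots W_{i+r-1}$, with indices modulo $r$. These $r$ words are independent. So the expected number of occurrences of a given word of $B^k$ that start in $W_i$ is the same as in $U=W_1W_2\cdots$. By the law of large numbers for $U$, this number is $b^{-k}\mathrm E|W_1|$. The stream is therefore almost surely $k$-distributed.

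The chain is back at $z$ at time $|W|$, so $H^a_{|W|}=M^a_{|W|}$. Optional stopping for the submartingale $\max_aM_n^a$ shows that the expected sum of $h$ per period is
$$\mathrm E\max_aM^a_{|W|}\ge \mathrm E\max_aM^a_k\ge0 .$$
Let $N_k^a$ be the number of outputs of track $a$ up to time $k$. The expected number of outputs per period is at most $\mathrm E\max_aN_k^a+\mathrm E(|W|-k)=k/\mu+o(k)$. Now (7) completes the proof. □

### The constant cannot vanish for all tests

Different tracks might conceivably produce the same statistics. The next lemma excludes this.

LEMMA 4. *Let $D\ge2$, let $E$ be a set of outputs with $p=\nu(E)\in(0,1)$, and put $f=1_E-p$. For $h_1(x,y)=f(y)$ and $h_2(x,y)=f(x)f(y)$ we have $\kappa(h_1)+\kappa(h_2)>0$.*

PROOF. Suppose that both constants vanish. The $G_a$ are centered, so $G_1=G_2$ almost surely for both tests. Hence the increments of $M^1$ and $M^2$ agree for every letter and every state of $\zeta$ in the class of $z$.

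For an open word or a block $v$, let $q(v)$ be the conditional mean of $f(X)$ given that $U$ begins with $v$. Then $q(\emptyset)=0$. When a track in state $v$ reads the letter $u$, its increment for $h_1$ is $q(vu)-q(v)$. Its increment for $h_2$ is this number times the $f$-value of its last output. Call a step a *move* if $q(vu)\ne q(v)$. We conclude:

(1) Tracks 1 and 2 move at the same times and by the same amounts.

(2) Just before every move, their last outputs have the same $f$-value.

Call $v$ *decided* if $q(v)\in\{-p,1-p\}$. These are the extreme values, so no further move occurs in a block once it is decided.

Almost surely track 1 reads, after time 0, a block whose $f$-value differs from that of the preceding block. Let $t$ be the time of its last move and $t'$ that of the next move. By (2), track 2 must complete a block at some time in $[t,t')$. There is no move strictly between $t$ and $t'$. So the blocks that the two tracks are reading at step $t$ are both decided after that step. They end at different times. At the earlier of these, one track is in $\emptyset$ and the other is in a non-empty decided state $v$.

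Restart the chain from such a configuration with a fresh input $U$. Let $\theta\ge1$ be the time at which $v$ is completed. By (1) there is no move up to time $\theta$. At that time the first track is thus still in its first block, and both tracks have $q=0$. Their values of $q$ then agree until one of them completes a block, and at that moment both are decided. Writing $F(U)=f(X)$, we have shown
$$F(U_1,U_2,\dots)=F(U_{\theta+1},U_{\theta+2},\dots)\quad\text{almost surely.}$$

Since $\theta$ is a finite stopping time, the shifted sequence has the law of $U$, and the identity can be iterated. After $n$ iterations the shift is by a stopping time that is at least $n$. So $F(U)$ is independent of $U_1,\dots,U_n$ for every $n$. It is therefore constant, which contradicts $0<p<1$. □

PROOF OF THEOREM 1(b). The upper bound follows from lemma 3. It is trivial if $k$ is bounded or $s>k/(4\mu)$.

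By theorem 3 and lemma 4, one of $h=h_1,h_2$ satisfies $\beta_k(h)\ge c_0/\sqrt k$ for large $k$, with $c_0>0$. For $2\le s\le k/(4\mu)$ put
$$Z=(s-1)^{-1/2}\sum_{i<s}h(x_i,x_{i+1}).$$
Then $\beta_k(Z)=\sqrt{s-1}\,\beta_k(h)$. Under $\nu^s$ the summands are bounded martingale differences, so $\mathrm EZ^4\le C$.

Let $Z'$ be $Z$ clipped to $[-K,K]$ and then centered. We have $\|Z-Z'\|_2\le C/K$ and $\|Z-Z'\|_\infty\le2\sqrt s$. Writing $Z'$ in terms of its finitely many level sets gives $\beta_k(Z')\le2K\Delta(k,s)$. Since $\beta_k$ is subadditive, lemma 3 yields
$$c_0\sqrt{(s-1)/k}\le2K\Delta(k,s)+\frac CK\sqrt{s/k}+C\sqrt s\,e^{-ck}.$$
A large fixed $K$ gives the lower bound for large $k$. The remaining $s$ and $k$ follow from the monotonicity of $\Delta$. □

Letting $k\to\infty$, and recalling the stream in the proof of (a), we obtain a characterization for normal input.

COROLLARY 1. *A generator satisfies $e_s(u)=0$ for all $s$ and all $\infty$-distributed streams $u$ if and only if it is trap-free.*

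## 5. THE RATIO-OF-UNIFORMS METHOD

### Polygonal envelopes and squeezes

With its polygons fixed, algorithm `arou` of Leydold [2000] repeats the following trial. It reads one letter. If this lies in a non-empty set $I$, which corresponds to the squeeze, it returns an output at once. Otherwise it reads a second letter and then accepts or rejects. Let $\varrho=1-|I|/b$.

After any letter of $I$ a trial has just ended. So two consecutive letters of $I$ take every state to $\emptyset$. The generator is thus trap-free and synchronizing for every $\varrho<1$.

THEOREM 4. *For `arou` with fixed polygons, $s<k$ and $j=\lceil(k-s)/2\rceil$,*
$$\Delta(k,s)\le(1+\varrho)\binom{s+j}{j}\varrho^{\,j}.$$

PROOF. For a position $n$, let $Y$ be the number of consecutive letters outside $I$ immediately before it. A trial starts at $n$ exactly when $Y$ is even. Call $n$ a *candidate* if a trial started there would be accepted. Let $T$ be the number of letters needed for $s$ outputs from there. Candidates have density $\alpha$, the acceptance probability. Outputs correspond to candidates with even $Y$.

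Call a candidate *good* if $Y+1+T\le k$. For good candidates, each value of $Y$, $T$ and the output tuple is described by at most $k$ consecutive letters. It therefore has the same density as on $U$. Hence the other candidates have density $\alpha P$, where $P=\mathrm P(Y+1+T>k\mid\text{candidate})$ for two-sided independent input.

Let $\gamma(E)$ be the density of good candidates with even $Y$ and output tuple in $E$, and let $\gamma$ be their total density. Both $\nu^s(E)$ and the lower limiting frequency of $E$ are at least $\gamma(E)/(\gamma+\alpha P)$. Moreover $\gamma+\alpha P\ge1/\mu$, and $\mu\alpha=1+\varrho$ by Wald's identity. Thus
$$\Delta(k,s)\le\frac{\alpha P}{\gamma+\alpha P}\le(1+\varrho)P .$$

Let $Y_0,\dots,Y_s$ be independent with $\mathrm P(Y_i\ge r)=\varrho^r$. Given a candidate, $Y+1$, the length of the first trial and the lengths of the next $s-1$ blocks are independent. Each is stochastically at most $1+2Y_0$. So $P\le\mathrm P(Y_0+\dots+Y_s\ge j)$. This is the probability of at least $j$ failures in $s+j$ trials with failure probability $\varrho$, which is at most $\binom{s+j}j\varrho^j$. □

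For $k=623$, $s=500$ and $\varrho=0.01$ we have $j=62$. The bound is then at most $1.01\,(562e/6200)^{62}<10^{-37}$.

### The bounding rectangle

The classical method uses exactly two letters per trial. Let $\alpha$ be its acceptance probability and $h$ a function of one output with mean zero. Put $g(u,v)=h(x)$ if the pair $(u,v)$ is accepted with output $x$, and $g(u,v)=0$ otherwise. Define
$$\sigma^2=\mathrm E\,g(U_1,U_2)^2-2\,\mathrm E\,g(U_1,U_2)g(U_2,U_3).$$

A *de Bruijn sequence* of order $k$ has period $b^k$ and contains every word of $B^k$ once per period. Equivalently, it is the output of a shift register of order $k$ with the largest possible period.

THEOREM 5. *For rejection with exactly two letters per trial,*
$$\lim_{k\to\infty}\sqrt k\,\beta_k(h)=\frac\sigma\alpha\sqrt{\frac2\pi}.$$
*We have $\sigma>0$ if $h=1_E-\nu(E)$ and $\nu(E)\notin\{0,\frac12,1\}$. If $\sigma>0$ and $b$ is even, the limit is attained along $k\equiv2\pmod4$ by de Bruijn sequences of order $k$.*

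PROOF. Here $D=2$ and $\mu=2/\alpha$. Up to sign and a bounded term, $M_k^1-M_k^2$ equals $\sum_{i<k}(-1)^ig(U_i,U_{i+1})$. So $G_1-G_2$ has variance $\sigma^2$. Since $\mathrm E\max(G_1,G_2)=\frac12\mathrm E|G_1-G_2|$, theorem 3 gives the limit.

Decompose $g$ orthogonally as $g_1(u)+g_2(v)+g_{12}(u,v)$, where $g_1$ and $g_2$ are its conditional means. Then $\sigma^2=\|g_1-g_2\|_2^2+\|g_{12}\|_2^2$. So $\sigma=0$ means $g(u,v)=g_1(u)+g_1(v)$. For an event of probability $p\in(0,1)$, $g$ is non-constant with values in $\{-p,0,1-p\}$. Then $g_1$ must take exactly two values and these three numbers must form an arithmetic progression. This forces $p=1/2$.

For the last claim we use the cycle joining method (see Fredricksen [1982]). Initially let the successor of each word of $B^k$ be its left rotation. This splits $B^k$ into cycles. If two words in different cycles differ only in their first letter, exchanging their successors inserts one cycle into the other. Two rotation cycles can be joined in this way whenever they contain words that differ in a single letter. A single remaining cycle is a de Bruijn sequence.

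Put
$$A(w)=\sum_{i=1}^k(-1)^{i-1}g(w_i,w_{i+1}),\qquad w_{k+1}=w_1,$$
where $w_i$ now denotes the $i$-th letter of $w$. Rotation changes the sign of $A$. Changing one letter changes $A$ by at most $C_0=4\|g\|_\infty$. For uniform $w$ and even $k\ge4$ we have $\mathrm EA^2=k\sigma^2$, and $A/\sqrt k$ converges in law to $N(0,\sigma^2)$. In particular some word $v$ of length 4 has $A(v)>0$. Let $w^*$ consist of the first $k$ letters of $vvv\cdots$.

*The main cycle.* Let $\mathcal G$ consist of all rotations of the words that are connected to $w^*$ by single-letter changes within $\{A>C_0\}$. Join its cycles along these connections. Each exchange involves two words with the same sign of $A$. So the sign still alternates along the resulting cycle.

The set $\mathcal G$ contains all but $o(b^k)$ words. To see this, replace the letters of a uniform $w$ by those of $w^*$ from left to right. After $j$ replacements the value of $A$ is at least $A(w)+cj-A_j-C$. Here $A_j$ is the sum of the first $j$ terms of $A(w)$, and the constants depend on $g$. By the strong law, $\max_j(A_j-cj)$ is bounded in probability. Hence the probability that $A(w)\ge0$ but the path fails to stay in $\{A>C_0\}$ tends to zero. Words with $A<0$ are rotations of words with $A>0$.

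*The odd cycles.* Let $\mathcal O$ be the set of words whose two halves differ in at most one place. It is invariant under rotation, is connected under single-letter changes, and has at most $kb^{k/2+1}$ elements. As $k/2$ is odd, $A$ vanishes on words with equal halves. So $|A|\le C_0$ on $\mathcal O$, and $\mathcal O$ is disjoint from $\mathcal G$. It contains all rotation cycles of odd length. Since $b^k$ is even, $|\mathcal O|$ is even. Join $\mathcal O$ into one cycle.

*Completion.* All cycles now have even length. Insert them into the main cycle one at a time. This never changes the parity of a position already assigned. Start the stream at a word of $\mathcal G$ with $A>0$. Put $\chi(w)=1$ if $w$ is a window at an even position, and $\chi(w)=-1$ otherwise. Then $\chi=\operatorname{sign}A$ on $\mathcal G$, and outside $\mathcal O$ rotation changes the sign of $\chi$.

Trials start at the even positions, and $g$ has mean zero. So the sum of $h$ over one period is
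$$\frac12\sum_w\chi(w)g(w_1,w_2)=\frac1{2k}\sum_{w\notin\mathcal O}\chi(w)A(w)+O(|\mathcal O|)=\frac{b^k}{2k}\big(\mathrm E|A|+o(\sqrt k)\big).$$
The last step uses the Cauchy–Schwarz inequality outside $\mathcal G$. The first identity, applied to the centered indicator of acceptance, shows that there are $b^k(\alpha/2+O(k^{-1/2}))$ outputs per period. Finally $\mathrm E|A|\sim\sigma\sqrt{2k/\pi}$. □

*Remark 1.* The condition $s\ge2$ in theorem 1(b) is needed. Let $B=\{-1,1\}$, accept pairs of equal letters and return their common value. The sum of the letters read in complete trials is twice the sum of the outputs. By lemma 1, $\Delta(k,1)=0$ for large $k$, although $D=2$.

## 6. A NOTE ON LINEAR RECURRENCES

The lower bounds describe what $k$-distribution alone can guarantee. Linear recurrences have more structure, and for the usual rejection algorithms it removes the defect.

Let $B$ be a vector space over a prime field. A *maximal-period linear stream* has the form $u_n=\lambda(\omega^n)$. Here $\omega$ is a primitive element of a finite extension field $\mathbb F$, and $\lambda:\mathbb F\to B$ is linear. It is *equidistributed in dimension $k$* if $x\mapsto(\lambda(\omega x),\dots,\lambda(\omega^kx))$ maps $\mathbb F$ onto $B^k$. The Mersenne twister and multiple recursive generators with primitive polynomials are of this form.

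Let $m_0$ be the greatest common divisor of the block lengths. States whose lengths differ modulo $m_0$ do not merge, so $D\ge m_0$.

THEOREM 6. *Let the generator be trap-free with $D=m_0$, and let $0<\varepsilon<1$. Every maximal-period linear stream $u$ that is equidistributed in dimension $k$ satisfies $e_s(u)\le Ce^{-ck}$ for $s\le(1-\varepsilon)k/\mu$. The constants depend only on the generator and $\varepsilon$.*

PROOF. Regard groups of $m_0$ letters as single letters. The grouped generator is trap-free, because $d_\ell$ of a long word is at most $d_\ell$ of the grouped word plus $o(1)$. It is also synchronizing. Otherwise there would be two non-merging states with lengths divisible by $m_0$. Reading $0,\dots,m_0-1$ further letters would then give $2m_0$ pairwise non-merging states.

The windows at positions divisible by $m_0$ correspond to the subgroup of $\mathbb F^*$ generated by $\omega^{m_0}$. Its indicator is an average of multiplicative characters. Gauss sums with a non-trivial additive character have modulus at most $|\mathbb F|^{1/2}$ [Lidl and Niederreiter 1997, chap. 5]. So every non-trivial additive character has an average of modulus at most $2m_0|\mathbb F|^{-1/2}\le2m_0b^{-k/2}$ on this subgroup.

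For $k'\le k$, the non-trivial characters of $B^{k'}$ pull back to non-trivial characters of $\mathbb F$. By Parseval's identity, the factors of length $k'$ at these positions are within $\delta=m_0b^{(k'-k)/2}$ of the uniform law. Let $k'$ be the largest multiple of $m_0$ not exceeding $(1-\varepsilon/2)k$. The grouped stream is $(k'/m_0,\delta)$-distributed. Apply (1) with $R=\lfloor\varepsilon k/(4m_0)\rfloor$ and Cramér's bound. □

## 7. POSSIBLE EXTENSIONS

### Other sources of error

Our results concern limiting frequencies, which for periodic streams are averages over a full cycle. They do not bound the error on short segments. The reference law $\nu$ is the output law for ideal input of the given resolution. Its distance from a continuous target is a separate question (see Devroye and Gravel [2015]). The constants in theorem 1 may depend on the resolution, while the bound in theorem 4 involves only $\varrho$, $k$ and $s$.

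### Other generators under linear recurrences

Theorem 6 does not cover generators with $D>m_0$, such as the fourth one in table 1. We do not know whether maximal-period linear streams can give a fixed trap-free generator of this kind a bias that decays only polynomially in $k$.
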